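# Polylogarithmic Throughput Guarantees for Efficient Scheduling in Lossy Quantum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum network that serves a request by consuming one Bell pair on every link of one of the request's listed routes. When pairs last one slot, Max-Weight scheduling attains the capacity region, but it solves an NP-hard packing problem in every slot. We show that link losses make this scheduling problem exponentially easier to approximate. Assume that generation attempts succeed independently with probability at most a fixed $p<1$, that all pairs have a common cutoff time or a common geometric lifetime law, and that storage is not limited. Let $N$ bound the numbers of links, routes and attempts per link, and the mean lifetime. We give a polynomial-time policy with polynomial backlog that attains a $1/\mathrm{polylog}\,N$ fraction of the capacity region, for all topologies and route sizes. For one-slot lifetimes we determine the best worst-case fraction for such policies up to powers of $\log\log N$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It is $1/\log N$ with one attempt per link and slot, and $1/\log^2N$ when several attempts are allowed.

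## 1 Introduction

Key distribution, sensing and distributed quantum computing all consume entanglement shared by distant users. A network produces it by creating Bell pairs on single links and joining them by measurements along a path or a tree. Pairs are created unreliably and soon decohere, so a scheduler must keep deciding which requests receive the pairs that happen to exist.

Vasantam and Towsley [1] analyzed this problem when each link makes one attempt per slot, pairs last one slot, and each request type has one route. They proved that Max-Weight scheduling stabilizes all feasible arrival rates. They identified its search over all matchings as its main weakness and asked for policies of low complexity. They also proposed allowing several pairs per link and several routes per request.

We address these three questions together, and also allow pairs to be stored. What fraction of the capacity region can be attained with polynomial computation and polynomial backlog? With perfect links the problem contains set packing, and the fraction can be polynomially small in the network size $N$. Random losses seem to make matters worse, because they present a new packing instance in every slot. We show that they reduce the loss to a polylogarithmic factor.

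The reason is that a link that often holds exactly one pair must also sometimes be empty. A route with many such bottlenecks is therefore available so rarely that its conflicts are easy to resolve. A route with few bottlenecks can be handled by rounding a linear program, however long it is.

**Related work:** Max-Weight scheduling is due to Tassiulas and Ephremides [2]. In static networks, gradual improvement of a stored schedule gives full throughput at low cost per slot [3]. With changing channels, the guarantee in [4] for this approach is a fraction that depends on the channel dynamics. Shah, Tse and Tsitsiklis [5] showed that high throughput, polynomial computation and polynomial backlog are incompatible in general static wireless networks, under standard complexity assumptions. Our notion of efficiency follows theirs.

Approximating the Max-Weight problem gives a corresponding fraction of the capacity region [6], and greedy approximation under fading is studied in [7]. For routes with $k$ of the $K$ links, worst-case packing algorithms give fractions of order $1/k$ [8] or $1/\sqrt K$ [9], and a nearly linear loss in $k$ is unavoidable [10]. Reichman and Shinkar [11] showed that several problems, including independent set, remain hard to approximate after random deletions. In our setting the deletions act on the resources being packed, and the outcome is different.

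For a switch with finite memories and decoherence, Bhambay, Vasantam and Walton [12] obtain throughput optimality from a Markov decision process of exponential size. Srikant [13] gives a polynomial-time policy for two-user requests, with a guarantee that depends on the physical parameters and can vanish. Our model has no buffer limits, but it allows requests of any size, and our guarantee is uniform over all success probabilities up to $p$.

Our policy uses randomized rounding with alterations [14] as one ingredient. Our lower bounds use sparsified repetition, as in [10, 15], and the symmetrization idea of [16, 17].

**Our Contributions:** Under the assumptions of Section 2, we prove the following.

- An efficient policy attains the fraction $\Omega(1/\log^2N)$ for one-slot lifetimes, $\Omega(1/\log^4N)$ for any cutoff time, and $\Omega(1/\log^5N)$ for geometric decoherence. To our knowledge, these are the first polylogarithmic guarantees for routes of unrestricted size.
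- In the model of [1], a greedy policy attains $\Omega(1/\log(2\Delta))$, where $\Delta\le N$ is the largest number of routes through one link.
- Both one-slot bounds are optimal in $N$ among efficient policies, up to powers of $\log\log N$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section 2 describes the model. Section 3 proves the probabilistic estimates and defines the policy. Section 4 contains the main results, and Section 5 concludes. Two proofs are given in the appendices.

## 2 System Model

The network has $K$ links and a list of $M$ routes. Route $i$ consists of a nonempty set of links $L_i$ and serves requests of type $c(i)$. Each type has one or more routes. We assume nothing about the sets $L_i$. For example, a single switch that creates GHZ states for arbitrary groups of users is included.

In each slot, link $\ell$ makes $m_\ell\ge1$ attempts. Each attempt independently creates a pair with probability $p_\ell\in(0,p]$, where $p<1$ is fixed. We consider two lifetime laws, each with an integer parameter $\tau\ge1$ common to all links.

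- *Cutoff:* a pair created in slot $t$ is present in slots $t,\dots,t+\tau-1$.
- *Geometric:* at the end of each slot, each stored pair is lost independently with probability $1/\tau$.

Storage is not limited, and a central scheduler sees which pairs are present. One *use* of route $i$ consumes a pair on each link of $L_i$. It serves a waiting request with probability $q_i>0$, independently of everything else. Any collection of uses for which there are enough pairs can be made in one slot.

We call a network *basic* if $\tau=1$ and every $m_\ell=1$. The networks of [1] are basic. The *size* of a network is
$$N=\max\{K,M,\tau,m_1,\dots,m_K,N_0\},$$
where $N_0$ is a sufficiently large constant depending on $p$. The probabilities $p_\ell$ and $q_i$ are rational.

Arrivals are i.i.d. across slots and independent of the links. At most $N^2$ requests of type $c$ arrive per slot, with mean $\lambda_c$. Let $Q_c(t)$ be the number waiting in slot $t$. The *capacity region* $\Lambda$ is the closure of the set of mean vectors $\boldsymbol\lambda$ of arrival processes for which some policy gives $\mathbb E Q_c(t)/t\to0$ for all $c$.

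**Definition 1 (Efficient policy).** A randomized algorithm *efficiently attains the fraction* $\alpha(N)$ on a class of networks if both of the following hold.

1. It makes its first $n$ scheduling decisions in time polynomial in $n$, $N$ and the input length.
2. There is a constant $b$ such that, for every network in the class, every $\boldsymbol\lambda\in\alpha(N)\Lambda$ and every $n$, the queues started empty satisfy
$$\frac1n\sum_{t=1}^n\sum_c\mathbb E Q_c(t)\le N^b .$$

Our policies do not know $\boldsymbol\lambda$, and their time per slot is polynomial in $N$ and in the bit lengths of the input and the queues. Our lower bounds hold even for policies that are given $\boldsymbol\lambda$.

## 3 Notation and Preliminary Results

Put $\gamma=\lceil\ln N\rceil$ and $\theta=1/(1-p)$. Implied constants depend only on $p$. For a sum $X$ of independent $[0,1]$-valued variables, we use the Chernoff bounds
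$$\mathbb P(X\ge x)\le2^{-x}\quad(x\ge6\,\mathbb EX),\qquad \mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}.$$

### 3.1 Windows and bottlenecks

In the *idle network*, pairs have been generated since time $-\infty$ and none is consumed. A *window* is a set of $\sigma$ consecutive slots, where $1\le\sigma\le\tau$. Its *count* $B_\ell$ is the number of pairs on link $\ell$ of the idle network that are present in at least one of these slots. A window of one slot is a *snapshot*. Route $i$ is *available* if $B_\ell\ge1$ for every $\ell\in L_i$.

The counts are independent across links. Each count $B$ is a sum of independent Bernoulli variables with parameters at most $p$, and its mean is $\mu=(\tau+\sigma-1)m_\ell p_\ell\le2N^2$. Writing $\eta=\mathbb P(B=0)$, we have
$$\mathbb P(B=b)\le\eta\frac{(\theta\mu)^b}{b!},\qquad \mathbb P(B=1)\ge\eta\mu,\qquad \eta\le e^{-\mu},\qquad \frac{\mu}{1+\mu}\le1-\eta\le\mu. \tag{1}$$
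The first two inequalities hold because $\mathbb P(B=b)/\eta$ is the $b$th elementary symmetric function of the odds of the Bernoulli variables.

For a snapshot, define
$$\eta_\ell=\mathbb P(B_\ell=0),\qquad a_i=\prod_{\ell\in L_i}(1-\eta_\ell),\qquad \kappa_i=\sum_{\ell\in L_i}\eta_\ell .$$
Thus $a_i$ is the probability that route $i$ is available, and $\kappa_i$ is its expected number of empty links.

Since $a_i$ can be exponentially small, errors must be measured relative to it. Call an event *negligible for $i$* if its conditional probability, given that $i$ is available, is at most $N^{-11}$.

**Lemma 1.** Fix a window, a set of routes and weights $w_i\ge0$. Let $Y=\sum_\ell B_\ell$ and $W=\max_i w_i\,\mathbb P(i\text{ available})$. If each event $E_i$ is negligible for $i$, then
$$\sum_iw_i\,\mathbb E\big[Y\,I_{\{i\text{ available}\}}I_{E_i}\big]\le W/N .$$

*Proof.* Given $B_\ell\ge1$, the count is stochastically at most one plus an unconditioned copy. To see this, condition on the first successful Bernoulli variable. Hence
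$$\mathbb E[Y^2\mid i\text{ available}]\le(N+2N^3)^2+2N^3\le9N^6 .$$
By Cauchy–Schwarz, each of the at most $N$ terms is at most $3N^{-5/2}W$. ∎

For an available route, define the *bottleneck number*
$$X_i=\sum_{\ell\in L_i}\gamma^{\,1-B_\ell}.$$
A link with one pair contributes $1$, and better supplied links contribute geometrically less.

**Lemma 2.** There is a constant $C\ge1$ such that, in every window,
$$\mathbb P\big(X_i>C\gamma(\kappa_i+1)\mid i\text{ available}\big)\le N^{-12}.$$

*Proof.* Consider a link $\ell$, whose count in this window has parameters $\mu$ and $\eta\le\eta_\ell$. By (1),
$$\mathbb E[\gamma^{1-B}\mid B\ge1]\le\frac{\gamma\eta\,(e^{\theta\mu/\gamma}-1)}{1-\eta}\le\theta(1+\mu)\,\eta\,e^{\theta\mu/\gamma}.$$
If $\mu\le4\gamma$, this is at most $5\theta e^{4\theta}\gamma\eta_\ell$. If $\mu>4\gamma$, it is at most $\theta(1+\mu)e^{-\mu/2}\le1/N$, since $N\ge N_0$.

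Given availability, $X_i$ is therefore a sum of independent $[0,1]$-valued variables with mean at most $5\theta e^{4\theta}\gamma\kappa_i+1$. The Chernoff bound gives the claim with $C=30\theta e^{4\theta}$. ∎

**Example 1.** Let $K=2^m$, and let every link have $m_\ell=m$ and $p_\ell=1/2$, with $\tau=1$. A route containing all $K$ links is available with probability close to $1/e$. When it is available, only about $\log_2K$ of its links hold a single pair. Thus long routes can carry substantial traffic while having few bottlenecks.

### 3.2 Frames

Put $D=\tau$ for the cutoff law and $D=16\tau\gamma$ for the geometric law. Then $2D\le N^2$. Our policies work in *frames* of $D$ or $2D$ slots, numbered from $1$, and discard all stored pairs before each frame.

For the analysis, we complete the pairs created in a frame to an idle network by adding independent *fictitious* pairs created in slots $t\le0$.

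**Lemma 3.** Let $t\ge D$. Given that route $i$ is available in the snapshot at $t$, the probability that any fictitious pair is present in that slot is at most $N^{-12}$.

*Proof.* Under the cutoff law no such pair is present. Under the geometric law, a link with mean count $\mu$ has at most $\mu e^{-D/\tau}$ such pairs in expectation. By (1), conditioning the link to be nonempty raises this to at most $(1+\mu)e^{-D/\tau}\le2N^{-14}$. Sum over the links. ∎

Let $\hat a_i$ be the probability that, if nothing is consumed, all links of route $i$ hold a real pair in slot $D$. It is computable in polynomial time, and Lemma 3 gives $a_i/2\le\hat a_i\le a_i$. Put
$$s_c=\max_{i:\,c(i)=c}q_i\hat a_i .$$

A *frame rule* receives weights $w_i\ge0$ and chooses routes to use during one frame, without seeing the future. Its *reward* is the total weight of its uses. It becomes a policy when we set
$$w_i=q_i\,Q_{c(i)}/s_{c(i)} \tag{2}$$
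at the start of each frame. If the rule uses a route whose queue is empty, the pairs are discarded.

### 3.3 The policy

Put $H_0=320\gamma$, and $H_h=2^{h-1}H_0$ for $1\le h\le2\gamma$. Partition the routes into classes $0,1,\dots,2\gamma$ so that
$$\kappa_i\le2H_0\ \text{ in class }0,\qquad H_h\le\kappa_i\le3H_h\ \text{ in class }h\ge1.$$
These ranges overlap, so approximate values of $\kappa_i$ suffice to find a partition in polynomial time. Define
$$Z_h=4C\gamma H_h,\qquad \sigma_h=\Big\lceil\frac{\tau}{4Z_h}\Big\rceil,\qquad \delta_h=\Big\lceil\frac{32\gamma\tau}{H_h}\Big\rceil .$$
Then $Z_h\ge\gamma^2$ and $\sigma_h,\delta_h\le\tau$. By Lemma 2, every route $i$ of class $h$ satisfies, in every window,
$$\mathbb P(X_i>Z_h\mid i\text{ available})\le N^{-12}. \tag{3}$$

For a count vector $\mathbf B$, let
$$\mathrm{LP}_h(\mathbf B)=\max\Big\{\sum_iw_ix_i:\ \mathbf x\ge0,\ \sum_{i:\,\ell\in L_i}x_i\le B_\ell\ \text{ for all }\ell\Big\},$$
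where $i$ ranges over class $h$. Let $\mathbf x(\mathbf B)$ be the optimizer returned by a fixed polynomial-time algorithm. Let $V_h$ be the expectation of $\mathrm{LP}_h$ for a snapshot.

**Definition 2 (Bottleneck rule).** The frame has $2D$ slots. Choose class $0$ with probability $1/2$, and each other class with probability $1/(4\gamma)$. Use only routes of the chosen class.

- *Class 0.* In slot $D$, compute $\mathbf x=\mathbf x(\hat{\mathbf B})$ for the observed counts $\hat{\mathbf B}$. Make $N^4$ copies of each route $i$, and mark each copy independently with probability $x_i/(6Z_0N^4)$. Use a marked copy if each of its links $\ell$ lies in at most $\hat B_\ell$ marked copies.
- *Class $h\ge1$.* Inspect the slots $D,D+\delta_h,D+2\delta_h,\dots$ of the frame. At the first inspected slot in which some route of the class can be used, use a heaviest such route once. Do nothing more in that frame.

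A frame creates at most $N^4$ pairs, so the marking probabilities are at most one.

## 4 Main Results

We first bound what any scheduler can achieve. Consider a scheduler that ignores the queues and knows all creation and loss times in advance. Let $R(\mathbf w)$ be the limit superior, as $n\to\infty$, of $1/n$ times its optimal expected reward in $n$ slots.

A stabilizing policy serves each type at its arrival rate, and a use of route $i$ succeeds with probability $q_i$. Hence, for all $y_c\ge0$ and $\boldsymbol\lambda\in\Lambda$,
$$\sum_cy_c\lambda_c\le R(\mathbf w),\qquad\text{where } w_i=q_iy_{c(i)}. \tag{4}$$

**Theorem 1.** For all $\mathbf w\ge0$,
$$R(\mathbf w)\le5\sum_h\frac{V_h}{\sigma_h}.$$

*Proof.* Fix a class and omit its subscript. Divide time into windows of $\sigma$ slots. The uses made during a window with counts $\mathbf B'$ form a feasible point of $\mathrm{LP}(\mathbf B')$. So this class earns at most $V'/\sigma$ per slot, where $V'=\mathbb E\,\mathrm{LP}(\mathbf B')$. It remains to show that $V\ge V'/5$.

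Let $\mathbf B$ be the snapshot in the last slot of the window, and put $\rho=1/(4Z)\ge(\sigma-1)/\tau$. We claim that, given $B'_\ell=b$, the probability that at least $j$ of these pairs are absent from the snapshot is at most $\binom bj\rho^j$.

Under the geometric law, given the set of pairs in the window, each is lost before the last slot independently with probability at most $\rho$. Under the cutoff law, the pairs are a uniformly random $b$-subset of $(\tau+\sigma-1)m_\ell$ attempts. The absent ones are those among the earliest $(\sigma-1)m_\ell$ attempts. In both cases a union bound over sets of $j$ pairs proves the claim.

Take $j=\lfloor b/2\rfloor+1\ge(b+1)/2$. Since $2\sqrt\rho\le1/\gamma$, we obtain for $b\ge1$
$$\mathbb P(B_\ell<b/2\mid B'_\ell=b)\le2^b\rho^{(b+1)/2}\le2\rho\,\gamma^{1-b}.$$

Say that route $i$ *survives* if $B_\ell\ge B'_\ell/2$ on all its links. Given $\mathbf B'$, an available route with $X_i(\mathbf B')\le Z$ survives with probability at least $1-2\rho Z=1/2$. Assigning $x_i(\mathbf B')/2$ to the surviving routes, and zero to the others, is feasible for $\mathrm{LP}(\mathbf B)$.

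In the window, $x_i(\mathbf B')\le Y\,I_{\{i\text{ available}\}}$ and $W\le V'$. By (3) and Lemma 1, routes with $X_i(\mathbf B')>Z$ contribute at most $V'/N$ to $V'$. Therefore
$$V\ge\tfrac14(1-1/N)V'\ge V'/5 .\qquad∎$$

The next two lemmas compare the bottleneck rule with this bound.

**Lemma 4.** When class $0$ is chosen, the expected reward of the frame is at least $V_0/(24Z_0)$.

*Proof.* Condition on $\hat{\mathbf B}$ and on one copy of route $i$ being marked. On a link of this route with count $b$, the marking probabilities of the other copies sum to at most $b/(6Z_0)$. The probability that at least $b$ of them are marked is at most
$$\frac{(b/(6Z_0))^b}{b!}\le(2Z_0)^{-b}\le\frac{\gamma^{1-b}}{2Z_0}.$$
Thus the copy is used with probability at least $1/2$ whenever $X_i(\hat{\mathbf B})\le Z_0$.

Let $\mathbf B$ be the idle snapshot in slot $D$, and let
$$E_i=\{\hat{\mathbf B}\ne\mathbf B\}\cup\{X_i(\mathbf B)>Z_0\}.$$
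This event is negligible for $i$, by Lemma 3 and (3). Since $W\le V_0$, Lemma 1 shows that the expected reward is at least
$$\frac1{12Z_0}\,\mathbb E\sum_iw_ix_i(\mathbf B)(1-I_{E_i})\ge\frac{(1-1/N)V_0}{12Z_0}.\qquad∎$$

**Lemma 5.** When a class $h\ge1$ is chosen, the expected reward of the frame is at least $DV_h/(34C\gamma\delta_h)$.

*Proof.* Omit the subscript $h$, and consider only routes of this class. Let $U$ be the expected largest weight of a route available in a snapshot, taken to be zero if there is none. Then $U\ge W$.

*Step 1: $V\le17C\gamma U$.* Condition on route $j$ being available. Call a link of $L_j$ *single* if its count is one. By (1), these events are independent, and link $\ell$ is single with probability at least $\eta_\ell$.

Every route $i$ has $\kappa_i\ge H$, so one of two cases applies.

- If $\sum_{\ell\in L_i\setminus L_j}\eta_\ell\ge H/2$, then $i$ is available with probability at most $e^{-H/2}$.
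- Otherwise $\sum_{\ell\in L_i\cap L_j}\eta_\ell\ge H/2$. Then $L_i$ contains fewer than $H/4$ single links with probability at most $e^{-H/16}\le N^{-20}$.

Combine these bounds with (3). Outside an event negligible for $j$, there are at most $Z$ single links, and every available route contains at least $H/4$ of them. Summing the constraints of these links gives
$$\sum_ix_i\le4Z/H=16C\gamma$$
for every feasible $\mathbf x$.

If $j$ is a heaviest available route, it follows that $\mathrm{LP}\le16C\gamma w_j$ outside that event. Moreover, $\mathrm{LP}\le w_jY$ always. Lemma 1 gives $V\le16C\gamma U+W/N$, which proves Step 1.

*Step 2: each inspected slot earns at least $U/2$ in expectation.* Let $t-t'\ge\delta$. We first show that, in the idle network,
$$\mathbb P(\ell\text{ empty at }t'\mid\ell\text{ nonempty at }t)\ge\frac{\eta_\ell\,\delta}{2\tau}. \tag{5}$$

Let $e^{-\nu_u}$ be the probability that link $\ell$ holds no pair of age $u$. Then $\sum_{u\ge0}\nu_u=-\ln\eta_\ell$. Under the cutoff law, the ages $u<\delta$ contribute the share $\delta/\tau$ of this sum. Under the geometric law,
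$$\nu_u=-m_\ell\ln\big(1-p_\ell(1-1/\tau)^u\big),$$
and convexity gives $\nu_{u+\delta}\le(1-1/\tau)^\delta\nu_u$. So these ages contribute a share of at least $1-(1-1/\tau)^\delta\ge\delta/(2\tau)$.

In both cases, a pair of age less than $\delta$ is present at $t$ with probability at least
$$1-\eta_\ell^{\delta/(2\tau)}\ge(1-\eta_\ell)\frac{\delta}{2\tau}.$$
This event is independent of the link being empty at $t'$, which proves (5).

Now condition on $j$ being available at an inspected slot $t$. Apply (5) to the links of $L_j$, and note that any other link is empty at $t'$ with probability $\eta_\ell$. A given route $i$ is then available at a given earlier inspected slot with probability at most
$$e^{-\kappa_i\delta/(2\tau)}\le N^{-16}.$$

There are at most $N^3$ choices of route and slot. By Lemma 3, outside an event negligible for $j$, the rule has used nothing before $t$ and observes exactly the idle snapshot. By Lemma 1, its expected reward at $t$ is at least $U-W/N\ge U/2$.

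At least $D/\delta$ slots are inspected, so the two steps prove the lemma. ∎

The following lemma converts reward guarantees into stability. It is the usual quadratic drift argument, with the normalization (2) chosen to make the backlog polynomial. The proof is in Appendix A.

**Lemma 6.** Let $0<\beta\le1$ and $0<\epsilon<1$. Suppose that a rule with frames of $F\in\{D,2D\}$ slots has expected reward at least $\beta FR(\mathbf w)$ for all $\mathbf w\ge0$. With the weights (2) and any $\boldsymbol\lambda\in(1-\epsilon)\beta\Lambda$, its time-averaged expected backlog from an empty start is at most $N^{O(1)}/(\epsilon\beta)$ over every horizon.

**Theorem 2.** For every $p<1$ there is $c_p>0$ such that, on the networks of Section 2, the bottleneck rule with the weights (2) efficiently attains the fraction
$$\frac{c_p}{\log^2N\cdot\min\{\tau,\log^2N\}}\quad\text{(cutoff law)},\qquad\frac{c_p}{\log^3N\cdot\min\{\tau,\log^2N\}}\quad\text{(geometric law)}.$$

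*Proof.* Put $\Gamma=\min\{\tau,\gamma^2\}$. The definitions give $Z_0=O(\gamma^2)$ and
$$\frac\tau{\sigma_0}\le\min\{\tau,4Z_0\}=O(\Gamma),\qquad\frac{\delta_h}{\sigma_h}\le\min\{\tau,1+512C\gamma^2\}=O(\Gamma).$$
By Lemmas 4 and 5, the expected reward per slot is at least
$$\frac12\cdot\frac{V_0}{48Z_0D}+\frac1{4\gamma}\sum_{h\ge1}\frac{V_h}{68C\gamma\delta_h}\ \ge\ \Omega\Big(\frac{\tau}{D\gamma^2\Gamma}\Big)\sum_{h\ge0}\frac{V_h}{\sigma_h}.$$
By Theorem 1, Lemma 6 applies with $\beta=\Omega(\tau/(D\gamma^2\Gamma))$. Take $\epsilon=1/2$. The rule solves at most one linear program per frame, and its other steps also take polynomial time. ∎

For basic networks, a simpler rule gives a better bound. The *greedy rule* has frames of one slot. It scans the available routes in order of decreasing weight, and uses each route that is disjoint from those already used.

**Theorem 3.** Consider a basic network in which each link lies on at most $\Delta$ routes. For integers $s$, put
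$$\varphi(s)=\max_{d\in\mathbb Z,\ d\ge s}(d+1)p^d\quad(s\ge0),\qquad\beta_s=\frac{1-4\Delta^2\varphi(0)\varphi(s)}{s}\quad(s\ge1).$$
The greedy rule has expected reward at least $\beta_sR(\mathbf w)$ for every $s\ge1$. In particular, with the weights (2) it efficiently attains the fraction $\Omega(1/\log(2\Delta))$.

*Proof.* Here $R(\mathbf w)$ is the expected maximum weight of a family of disjoint available routes.

Fix a route $i$ with $k$ links. Let $J_i$ be the set of other routes that meet $L_i$ and have at least $k$ links. For $j\in J_i$, put $d_j=|L_j\setminus L_i|$ and $t_j=|L_j\cap L_i|\ge1$. Then $k\le d_j+t_j\le(d_j+1)t_j$, and $\sum_jt_j\le k\Delta$. Hence
$$\sum_{j\in J_i,\ d_j\ge s}\mathbb P(j\text{ available}\mid i\text{ available})\le\sum_{j\in J_i,\ d_j\ge s}\frac{t_j}{k}(d_j+1)p^{d_j}\le\Delta\varphi(s). \tag{6}$$

Mark each route independently with probability $1/(2\Delta\varphi(0))$. Use a marked available route $i$ if no route of $J_i$ is both marked and available. The routes used are disjoint. By (6) with $s=0$, route $i$ is used with probability at least $a_i/(4\Delta\varphi(0))$. Therefore
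$$\sum_iw_ia_i\le4\Delta\varphi(0)R(\mathbf w). \tag{7}$$

In a given slot, charge each route $i$ of an optimal family to a greedy route $j$ that meets it and has $w_j\ge w_i$. We allow $j=i$. Call the charge *close* if $|L_j\setminus L_i|<s$.

Fix any $\min\{s,|L_j|\}$ links of $L_j$. Every route with a close charge to $j$ contains one of them. Since the optimal routes are disjoint, $j$ receives at most $s$ close charges.

In any other charge, the longer of the two routes has at least $s$ links outside the shorter one, with ties in length broken arbitrarily. Both routes are available, and the charged weight is the smaller of their two weights. By (6) and (7), these charges have expected total weight at most
$$\Delta\varphi(s)\sum_iw_ia_i\le4\Delta^2\varphi(0)\varphi(s)R(\mathbf w).$$
This proves the reward bound. Since $\varphi$ decays exponentially, some $s=O(\log(2\Delta))$ has $\beta_s\ge1/(2s)$. Now apply Lemma 6. ∎

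For $p\le1/2$, the choice $s=1$ gives $\beta_1=1-8\Delta^2p$. So the greedy policy approaches full capacity as $\Delta^2p\to0$, whatever the lengths of the routes.

Finally, we show that the powers of $\log N$ obtained for $\tau=1$ cannot be improved.

**Theorem 4.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix a rational $p\in(0,1)$. There are constants $C',c'>0$ such that no policy efficiently attains, for all large $N$, the fraction

- (a) $C'(\log\log N)^3/\log N$ on basic networks with all $p_\ell=p$;
- (b) $C'(\log\log N)^4/\log^2N$ on networks with $\tau=1$ and all $p_\ell=p$;
- (c) $N^{-c'}$ on basic networks in which, instead, all $p_\ell=1$.

This holds even for a single switch with one route per type, all $q_i=1$, and Bernoulli arrivals of known rates.

The proof is in Appendix B. Part (c) is of the kind already known for static networks [5, 16]. We include it because it shows that Theorem 2 needs the assumption $p<1$.

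## 5 Conclusions

Independent link losses reduce the price of efficient scheduling from polynomial to polylogarithmic. For one-slot lifetimes, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the price is $\log N$ with one attempt per link and $\log^2N$ with several, up to powers of $\log\log N$. This answers the complexity question of [1] for policies with polynomial backlog.

Theorem 4 does not cover policies that accept superpolynomial backlog. For long lifetimes, the exponent of $\log N$ lies between two and four for the cutoff law, and between two and five for the geometric law. The constants in Theorem 2 are large and have not been optimized. It would also be useful to treat small buffers, lifetimes that vary between links, and exponentially large route families given implicitly.

## Appendix A. Proof of Lemma 6

Condition on the queues $\mathbf Q$ at the start of a frame. Let $A_c$ be the number of type-$c$ arrivals in the frame. Let $S_c$ be the number of successful uses of routes of type $c$, where a use made with an empty queue also receives an independent success coin. The queues at the start of the next frame satisfy $Q'_c\le(Q_c-S_c)^++A_c$. Hence
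$$(Q'_c)^2\le Q_c^2+S_c^2+A_c^2+2Q_c(A_c-S_c).$$

Both $S_c$ and $A_c$ are at most $N^4$. Route $i$ can be used during the frame with probability at most $Fa_i\le2N^2\hat a_i$. It follows that $\mathbb ES_c\le2N^7s_c$, for any weights.

Apply this bound to the weights in (4) given by $y_c=1$ and $y_{c'}=0$ for $c'\neq c$. Together with (4) and the reward guarantee, it gives $\mathbb EA_c=F\lambda_c\le2N^7s_c$. Therefore
$$\mathbb E[S_c^2+A_c^2]\le4N^{11}s_c .$$

Now take $y_c=Q_c/s_c$, which gives the weights (2), and let $\Phi(\mathbf Q)=\sum_cQ_c^2/s_c$. The expected reward of the frame equals $\sum_cy_c\,\mathbb ES_c$. By (4) and the reward guarantee,
$$\mathbb E[\Phi(\mathbf Q')-\Phi(\mathbf Q)\mid\mathbf Q]\le4N^{12}-2\epsilon\beta FR(\mathbf w).$$

Trying one fixed route every $D$ slots shows that
$$R(\mathbf w)\ge\max_iw_i\hat a_i/D=\max_cQ_c/D.$$
So the drift is at most $4N^{12}-2\epsilon\beta\max_cQ_c$.

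Summing from an empty start, the average of $\mathbb E\max_cQ_c$ over any initial sequence of frame boundaries is at most $2N^{12}/(\epsilon\beta)$. There are at most $N$ types, a frame has at most $N^2$ slots, and at most $N^5$ requests arrive in it. The lemma follows. ∎

## Appendix B. Proof of Theorem 4

We use the following result of [17]. There is a constant $\psi\in(0,1)$ such that it is NP-hard to distinguish between these two cases for a 5-regular graph:

- *Yes:* the graph is 3-colorable.
- *No:* every assignment of three colors properly colors at most a fraction $\psi$ of the edges.

Let the graph have $n$ vertices, with $n$ large. In cases (a), (b) and (c), respectively, put
$$G=\Big\lfloor\frac{\ln n}{(\ln\ln n)^3}\Big\rfloor,\qquad G=\Big\lfloor\frac{\ln^2n}{(\ln\ln n)^4}\Big\rfloor,\qquad G=n.$$
Also put $r=\lceil\ln G/\ln(1/\psi)\rceil$ and $k=61Gr^2$.

We build a network with $n\le N\le n^{O(1)}$ on which efficiently attaining a fraction of at least $32/G$ distinguishes the two cases. This implies all three parts of the theorem.

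**Step 1: Tests.** Introduce a variable $(v,s)$ for each vertex $v$ and each $s\in\{1,\dots,r\}$. Sample $T=Gnr$ independent *tests*. Each test is a sequence of $r$ independent uniformly random edges.

A test involves the variables $(v,s)$ for which $v$ is an endpoint of its $s$th edge. A *labeling* of the test colors these $2r$ variables so that each of the $r$ edges is properly colored. There are $6^r$ labelings. A coloring of all variables *satisfies* a test if it induces a labeling of it.

In the No case, a fixed coloring satisfies each test with probability at most $\psi^r\le1/G$. It satisfies at least $6nr$ tests with probability at most $2^{-6nr}$. There are $3^{nr}$ colorings, so with probability $1-o(1)$ every coloring satisfies at most $6nr$ tests.

Each variable occurs in a binomial number of tests, with mean $2Gr$. Delete every test that contains a variable occurring in more than $5Gr$ tests. The expected fraction deleted is at most $2re^{-\Omega(Gr)}=o(1)$. So at least $T/2$ tests remain with probability $1-o(1)$. We assume these events from now on.

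**Step 2: Resources.** Give each test a private *resource*, claimed by all its labelings. Also create a resource $(x,a,b,f)$ for every variable $x$, every ordered pair of distinct tests $a,b$ containing $x$, and every color $f$.

A labeling of $a$ that gives $x$ the color $f$ claims, for each other test $b$ containing $x$,
$$(x,a,b,f)\qquad\text{and}\qquad(x,b,a,f')\ \text{ for both }f'\ne f .$$
Labelings of two different tests claim disjoint sets exactly when they agree on their shared variables. The labelings of one test together claim at most $1+2r\cdot5Gr\cdot6\le k$ resources.

**Step 3: Building resources from lossy links.** Every link makes $m$ attempts per slot. A *unit* is a set of links. Its *level* is the least count among its links, and it is *live* if its level is positive.

Represent each resource by its own ordered *pool* of $d$ disjoint units. To claim the pool, a route must contain all links of $h$ of its units. The pool is *good* in a slot if every unit has level at most one and the number of live units lies in $[h,2h-1]$. A good pool can support one claim but not two. Any pool supports at most $dm$ claims.

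A *selection* for a labeling chooses $h$ units in each pool that it claims. The *canonical* selection takes the first $h$ live units in each of these pools, when they exist. We choose the parameters, and a family of *admissible* selections, so that:

1. a pool is good with probability at least $1-k^{-4}$, and $dm\le k$;
2. each unit has $n^{O(1)}$ links, and each labeling has $n^{O(1)}$ admissible selections;
3. the canonical selection exists and is admissible with probability at least $1/2$.

*Case (a).* Here $k=\Theta(\ln n/\ln\ln n)$. A unit is a single link with $m=1$. Take $d=\lceil A\ln k\rceil$ for a large constant $A$, and $h=\lceil2pd/3\rceil$. The number of live units is binomial with mean $pd$, so concentration gives property 1. Declare all selections admissible. There are at most $2^{dk}=n^{O(1)}$ of them, and property 3 follows from property 1.

*Case (b).* Here $\sqrt k=\Theta(\ln n/\ln\ln n)$. Take $m=\lceil\ln n\rceil$ and $\eta=(1-p)^m$. A unit consists of
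$$J=\Big\lceil\frac{5\ln k}{\eta mp}\Big\rceil=n^{O(1)}$$
links. By (1), its level exceeds one with probability at most $(1-\eta mp)^J\le k^{-5}$. It fails to be live with probability at most $\xi:=J\eta=O(k^{-1/2})$.

Take $d=17$ and $h=9$. Then $dm\le k$, and a pool fails to be good with probability at most $17k^{-5}+2^{17}\xi^9\le k^{-4}$.

Call a selection admissible if it takes the first nine units in all but at most $z=\lceil36\xi k\rceil=O(\sqrt k)$ pools. The number of admissible selections is at most
$$(1+2^{17}k)^z=e^{O(\sqrt k\ln k)}=n^{O(1)}.$$
The expected number of claimed pools whose first nine units are not all live is at most $9\xi k$. By Markov's inequality, the canonical selection exists and is admissible with probability at least $3/4-k^{-3}\ge1/2$.

*Case (c).* A pool is a single perfect link, with $d=h=m=1$. All three properties are immediate.

**Step 4: The network.** Attach all these links to one switch. Create one route, with its own request type and $q_i=1$, for every triple consisting of a test, a labeling and an admissible selection. The route contains all links of the selected units. Since $6^r=G^{O(1)}$, we have $n\le N\le n^{O(1)}$.

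For such a route, put
$$\lambda^*_i=6^{-r}\,\mathbb P(\text{its selection is the canonical one for its labeling}).$$
This probability is a product over pools and can be computed exactly in polynomial time. By property 3, $\sum_i\lambda^*_i\ge T/4$.

Feed the network independent Bernoulli arrivals with rates $\boldsymbol\lambda=(32/G)\boldsymbol\lambda^*$. Their total rate is at least $8nr$.

**Step 5: The Yes case.** Fix a proper coloring $\chi$. In each slot, draw independent uniform permutations $\pi_1,\dots,\pi_r$ of the colors, and give $(v,s)$ the color $\pi_s(\chi(v))$. Each test receives a uniformly distributed labeling, and these labelings claim disjoint resources.

For each test, use the canonical route of its labeling whenever that route exists and is admissible. This offers i.i.d. service of rate $\lambda^*_i$ to each type $i$. Hence $\boldsymbol\lambda^*$ and all smaller nonnegative vectors lie in $\Lambda$. In particular, $\boldsymbol\lambda\in\alpha\Lambda$ for every $\alpha\ge32/G$.

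**Step 6: The No case.** Call a test *good* in a slot if all pools claimed by any of its labelings are good. A good test is served at most once, because of its private resource. The labelings served for good tests agree on all shared variables. They therefore extend to a coloring of all variables, so there are at most $6nr$ of them.

Any other test is served at most $dm\le k$ times, and a test fails to be good with probability at most $k^{-3}$. Under every policy, the total service in a slot is thus bounded by a function of that slot's link counts whose mean is at most
$$6nr+Tk^{-2}\le7nr.$$
The total backlog therefore dominates a random walk with i.i.d. increments of mean at least $1$ and absolute value at most $N^{O(1)}$.

**Step 7: The decision.** Suppose that a policy efficiently attains a fraction of at least $32/G$, with backlog exponent $b$. Simulate it for $S=N^{b'}$ slots, where $b'$ is a sufficiently large constant, and compute the time-averaged total backlog.

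In the Yes case, Markov's inequality shows that this average is at most $10N^b$ with probability at least $9/10$. In the No case, the time average of the random walk has mean at least $(S-1)/2$ and variance at most $S\,N^{O(1)}$. By Chebyshev's inequality, the averaged backlog exceeds $S/4>10N^b$ with probability $1-o(1)$.

The construction and the simulation take polynomial time, with rational coins sampled to negligible error. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, contrary to the assumption. ∎
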